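# Age of Information in a Two-Way Line of Preemptive Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals send Poisson streams of status updates to each other through the same line of $n$ bufferless memoryless servers. An arriving update preempts whatever is in service, regardless of direction. With one-way traffic, the average age is known to grow linearly in $n$ and not to depend on the order of the servers. We show that with two-way traffic, fixed arrival rates, and service rates that follow a positive Lipschitz profile, the average age is $\exp((\kappa+o(1))\sqrt n)$. The constant $\kappa$ is given explicitly through the polylogarithm of order $3/2$. Among rearrangements of the profile, it is smallest when an update meets the fastest servers first. If identical rate $\mu$ servers instead keep retransmitting their last update, the average age is $n^2/(3\mu)+O(n)$.

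## I. Introduction

Preemption is a standard way to keep status information fresh. For a single source and memoryless links, it is age-optimal even in multihop networks [1]. Yates [2] showed that a rate $\lambda$ Poisson source feeding a line of preemptive servers with rates $\mu_1,\dots,\mu_n$ has average age
$$\frac1\lambda+\sum_{i=1}^n\frac1{\mu_i}.\tag{1}$$
Two observations accompany this formula. First, it does not matter whether updates are dropped early or late in the line. Second, an idle server may be kept busy with a *fake update*, a copy of the last one it sent, without changing the age.

Later work found the age distribution in the line [3] and in general single-source memoryless networks [4], as well as the peak age in the line [5]. Sources that preempt one another at a single server are analyzed in [6]. Two-way systems with preemption appear in [7], with separate servers for the two directions.

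This paper asks what happens when the monitor of [2] talks back over the same servers. Either direction alone would have age (1), and both streams are sparse in the interior of a long line. One might therefore expect a modest penalty. Instead, Theorem 1 shows that for positive Lipschitz rate profiles the logarithm of the average age is asymptotic to $\kappa\sqrt n$, and it identifies $\kappa$. Both observations of [2] then fail. Fake updates reduce the age of identical servers to order $n^2$ (Theorem 2), and the server order changes $\kappa$ itself (Corollary 1).

The reason is that opposing updates cannot pass each other, so the line splits into two territories separated by a moving front. A delivery requires one stream to push the front to the far end, through about $\sqrt n$ encounters. The cheapest way to do this combines luck in the encounters with unusually dense traffic in one direction and unusually sparse traffic in the other.

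The closest model we know is the reaction front of Richardson and Evans [8], in which oppositely driven exclusion particles annihilate. Here the particles of each stream coalesce. Our one-way counting formula adapts the Pfaffian method for coalescing particles [9]–[11]. The function $\Lambda$ below is known from that work and from the counting of real eigenvalues of random matrices [12]. The contribution of this paper is the analysis of the front and of the resulting age.

Section II describes the model and the front. Section III counts updates in a one-way line, and Section IV uses these counts to find the two-way age. Section V treats fake updates, Section VI treats the server order, and Section VII concludes.

## II. System Model

Nodes $1,\dots,n$ lie between terminal $A$ at position $0$ and terminal $B$ at position $n+1$. Link $i$ joins positions $i$ and $i+1$. The terminals generate updates as Poisson processes with fixed rates $\lambda_A,\lambda_B>0$. Updates from $A$ move right and updates from $B$ move left. An update arriving at a node enters service at once, and any update already there is discarded.

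Service times are independent and exponential. Node $i$ has rate $\mu_i=\mu(i/n)$, where $\mu:[0,1]\to(0,\infty)$ is a fixed Lipschitz function. We write
$$V(x)=\int_0^x\mu(y)^{-2}\,dy .$$
The age at $B$ is the time since the generation of the latest update delivered from $A$. Let $\Delta_n$ be its stationary mean, and let $\rho_n$ be the rate of these deliveries.

### A. Free streams

Put $\mu_i=1$ for integers $i\notin[1,n]$. Give each integer link $i$ two independent Poisson clocks, $\Pi_i^A$ of rate $\mu_i$ and $\Pi_i^B$ of rate $\mu_{i+1}$. The exceptions are $\Pi_0^A$ and $\Pi_n^B$, which have rates $\lambda_A$ and $\lambda_B$.

The *free $A$ stream* is a stationary one-way preemptive line. Each ring of its source clock $\Pi_0^A$ sends a fresh update across link $0$. For $i>0$, a ring of $\Pi_i^A$ moves the update at node $i$, if any, across link $i$. The free $B$ stream is the mirror image, with source clock $\Pi_n^B$.

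To *pad* a stream by $\varepsilon\in(0,1)$ is to move its source $\lfloor\varepsilon n\rfloor$ links upstream, keeping all clocks. The crossing times of a link are the first rings of its clock after the crossing times of the preceding link. By induction, padding only removes crossings of links $0,\dots,n$.

The following definitions are for $A$ and are mirrored for $B$.

- The *forward path* from link $k$ at time $t_k$ crosses each link $i>k$ at the first ring $t_i$ of $\Pi_i^A$ after $t_{i-1}$. From a crossing, it follows the update and then its successive preemptors.
- The *backward path* from $(k,t)$ goes back to the last ring of $\Pi_k^A$, from there to the last ring of $\Pi_{k-1}^A$, and so on to the source. It ends at the *timestamp* $U(k,t)$ of the latest update to have crossed link $k$ by time $t$. This is the pathwise form of the fake update argument of [2].

Let $\tau_0=0$ and $\tau_k-\tau_{k-1}=1/\mu_k$. The point $(k,t)$ has *$A$-label* $t-\tau_k$ and *$B$-label* $t+\tau_k$. Along a path, the label of its stream is a centered random walk, up to an $O(1)$ shift.

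### B. The front

A *front* is a process $X(t)\in\{0,\dots,n\}$ driven by the two free streams. It steps right when an $A$ update crosses link $X<n$, and left when a $B$ update crosses link $X>0$.

**Lemma 1.** *(a) With unpadded streams, give node $i$ its free $A$ content if $i\le X$ and its free $B$ content if $i>X$. The result is the two-way network. Deliveries to $B$ are the $A$ crossings of link $n$ made while $X=n$.*

*(b) Ordered fronts stay ordered. This remains true if the lower front uses a padded $A$ stream or the upper front uses a padded $B$ stream.*

*Proof.* A free $A$ crossing of a link $i<X$ is an ordinary move inside the territory of $A$. A crossing of link $X<n$ overwrites node $X+1$, which joins that territory. A crossing of a link $i>X$ changes nothing. The same holds for $B$, which gives (a).

For (b), no two clocks ring together, so fronts must meet before they can cross. When they coincide, a right step of the lower front is also made by the upper one, and a left step of the upper front is also made by the lower one. ∎

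The free occupancies of nodes $1,\dots,n$ and the front form a finite Markov chain. We use a stationary version of it to represent the stationary network.

A *duel* is a step of the front from a link $i\in[1,n-1]$ when node $i$ holds an $A$ update and node $i+1$ holds a $B$ update. The preempted update loses. The following property comes from the race between the two clocks of link $i$.

**Fairness.** *Condition on all clocks in a deterministic set $\mathcal U$ of link-time points. Given the past, a duel at a point outside $\mathcal U$ is won by $A$ with probability $\mu_i/(\mu_i+\mu_{i+1})=\frac12+O(1/n)$.*

## III. Counting Updates in the One-Way Line

Define
$$z(s)=\frac{1+e^s}{2},\qquad
\Lambda(s)=\frac1{4\pi}\int_{\mathbb R}\ln\!\big(1+(e^{2s}-1)e^{-\omega^2}\big)\,d\omega=-\frac{\mathrm{Li}_{3/2}(1-e^{2s})}{4\sqrt\pi}.$$
The integrand is a Bernoulli cumulant generating function. Hence $\Lambda$ is smooth, strictly increasing and strictly convex, with $\Lambda(0)=0$, $\Lambda(\infty)=\infty$ and $\Lambda(-\infty)=-\zeta(3/2)/(4\sqrt\pi)$.

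### A. An exact formula

Fix a link of a free stream. Let $r_1,\dots,r_m$ be the clock rates from the source to this link. Let $S,S'$ be independent sums of exponentials with these rates. The density $f$ of $S-S'$ has Fourier transform $\varphi(\omega)=\prod_i(1+\omega^2/r_i^2)^{-1}$. Put $g(t)=2\int_0^tf$ and $\sigma^2=\sum_ir_i^{-2}$.

Our rates lie in a compact subset of $(0,\infty)$. Thus $\varphi(\omega/\sigma)\to e^{-\omega^2}$ as $m\to\infty$, with the bound $(1+c\omega^2)^{-2}$ for $m\ge2$. Fourier inversion gives
$$f\le f(0)=O(m^{-1/2}),\qquad f(0)-f(t)=O(t^2m^{-3/2})\quad(m\ge2).\tag{2}$$

**Lemma 2.** *Let $N$ count the crossings of the link in an interval of length $T$. Then $P(N\ge1)=g(T)$, so the crossing rate is $2f(0)$. Moreover,*
$$E\big[z^{N+1}+(1-z)^{N+1}\big]=\det\big(I+4z(z-1)\mathcal K\big),\tag{3}$$
*where $\mathcal K$ has kernel $\frac12[f(t-t')+f(t+t')]$ on $L^2[-T/2,T/2]$.*

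*Proof.* Map $t_1<\dots<t_p$ to the last preceding rings of a rate $r$ clock. On the event that the images $s_1<\dots<s_p$ are distinct, their density is
$$\mathbf 1\{s_1<t_1<s_2<\dots<t_p\}\prod_ire^{-r(t_i-s_i)}=\det\big[re^{-r(t_i-s_j)}\mathbf 1\{s_j<t_i\}\big].$$
This is a Karlin–McGregor formula [13]. Composing over the clocks by the Cauchy–Binet formula replaces the exponential density by the density of $S$. For even $p$, de Bruijn's integration formula [14] then gives
$$P(\text{the timestamps at }t_1,\dots,t_p\text{ are distinct})=\mathrm{Pf}\,[g(t_j-t_i)].$$
The case $p=2$ is the first claim.

Now take a grid $-T/2=t_1<\dots<t_{2q}=T/2$ of spacing $\delta$, and join its points in a cycle. Let $Q$ be the number of distinct timestamps on the grid. Contracting equal timestamps leaves a cycle of length $Q$, with no edges if $Q=1$. A set of $p$ grid edges with $2p$ distinct timestamps is exactly a matching of this contracted cycle.

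Give such a matching weight $y^p$, where $y=z(z-1)$. The total weight satisfies $L_1=1$, $L_2=1+2y$ and $L_Q=L_{Q-1}+yL_{Q-2}$. It therefore equals $z^Q+(1-z)^Q$.

Let $\mathbf G=[g(t_j-t_i)]$. Let $\mathbf C$ be antisymmetric, with $\mathbf C_{i,i+1}=\mathbf C_{1,2q}=1$ and all other entries above the diagonal zero. Matchings of the grid cycle are noncrossing, so the Pfaffian of a principal submatrix $\mathbf C_{\mathcal S}$ counts the matchings with vertex set $\mathcal S$. Hence
$$E\big[z^Q+(1-z)^Q\big]=\sum_{|\mathcal S|\text{ even}}y^{|\mathcal S|/2}\,\mathrm{Pf}\,\mathbf C_{\mathcal S}\,\mathrm{Pf}\,\mathbf G_{\mathcal S}.$$
Up to sign, the sum is the expansion [15] of $\mathrm{Pf}\left[\begin{smallmatrix}y\mathbf C&I\\-I&-\mathbf G\end{smallmatrix}\right]$. Its square is thus $\det(I-y\mathbf{CG})$.

Both matrices anticommute with the reflection $\mathbf P$ of the grid, so they exchange even and odd vectors. By antisymmetry, the even and odd blocks of $I-y\mathbf{CG}$ have equal determinants. The sum, a polynomial in $y$ with constant term $1$, therefore equals
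$$\det\big(I-\tfrac12y\,\mathbf{CG}(I+\mathbf P)\big).$$

In the interior rows, $-(\mathbf{CG})_{ij}=g(t_j-t_i+\delta)-g(t_j-t_i-\delta)=4\delta f(t_j-t_i)+o(\delta)$. In the two boundary rows, the entries of $\mathbf{CG}(I+\mathbf P)$ are $O(\delta)$, since $g$ is odd. As $\delta\to0$, the determinant converges term by term to the right side of (3), with domination by Hadamard's inequality. Also $Q\to N+1$, and $Q-1$ is bounded by a Poisson variable. ∎

### B. Exponential estimates

From now on we use the scales
$$w=n^{0.8},\qquad \ell=n^{0.9},\qquad d=\lfloor n^{0.92}\rfloor,\qquad M=\ell/\sqrt n=n^{0.4}.$$
For $0\le k\le n$ and an interval $I$, let $N^A(k,I)$ count the $A$ crossings of link $k-d$ with label in $I$. Let the *loss* $L^A(k,I)$ be $N^A(k,I)$ minus the number of distinct times at which their forward paths cross link $k+d$. Define $N^B$ and $L^B$ in the same way, with $k-d$ and $k+d$ exchanged.

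Put $u=V(k/n)$ and $v=V(1)-V(k/n)$. We add $\varepsilon$ to $u$ if the $A$ stream is padded, and to $v$ if the $B$ stream is padded. The $o(M)$ estimates below are uniform when $|I|=O(\ell)$, $s$ is bounded, and $u$ is bounded away from zero. They hold for $B$ with $v$ in place of $u$.

**Lemma 3.** $\ \ln E\,z(s)^{N^A(k,I)}=|I|\,\Lambda(s)/\sqrt{nu}+o(M)$.

*Proof.* Here $T=|I|$ and $\sigma^2\sim nu$. We have $\mathcal K=\frac12F(I+P)$, where $F$ is convolution with $f$ restricted to the interval and $P$ is reflection. Since $0\le\varphi\le1$, the spectrum of $\mathcal K$ lies in $[0,1]$.

We use Kac's trace argument, as in [11]. First, $0\le\operatorname{tr}F^pP\le\int f^{*p}(2t)\,dt=\frac12$. Second, $\operatorname{tr}F^p$ is the integral of $(T-\text{range})^+$ over closed $p$-step walks with step density $f$. So
$$0\le Tf^{*p}(0)-\operatorname{tr}F^p\le(p-1)f(0)\,E|S-S'|=O_p(1).$$
It follows that, for each $p\ge1$,
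$$\operatorname{tr}\mathcal K^p=\frac{T}{4\pi\sigma}\int e^{-p\omega^2}d\omega+o(M).$$

For $z=z(s)$ we have $4z(z-1)=e^{2s}-1>-1$. Approximate $x^{-1}\ln(1+(e^{2s}-1)x)$ uniformly on $[0,1]$ by polynomials. Since $\operatorname{tr}\mathcal K=O(M)$, the logarithm of (3) is $T\Lambda(s)/\sigma+o(M)$. Finally $|1-z|<z$, so the left side of (3) is within constant factors of $Ez^N$. ∎

**Lemma 4.** *(a) In a free stream, let $R$ count either the crossings of one link in finitely many bounded intervals, or the occupied nodes of a finite set at one time. Then $E(1+y)^{R/2}\le e^{yER}$ for all $y>0$.*

*(b) For each fixed $\theta>0$, $\ Ee^{\theta L^A(k,I)}\le e^{o(M)}$.*

*Proof.* We use a disjoint-occurrence bound of van den Berg–Kesten type. Consider events $E_1,E_2,\dots$, each determined by the backward paths from a finite set of points. Let $W$ be the largest number of them that occur with no timestamp shared between two of the sets.

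Backward paths move independently until they meet, and paths that meet share their timestamp. So $p$ given events occur in this disjoint way with probability at most the product of their probabilities. Therefore $E\binom Wp\le(\sum_iP(E_i))^p/p!$, and
$$E(1+y)^W\le\exp\Big(y\sum_iP(E_i)\Big).\tag{4}$$

For (a), let $E_i$ say that the timestamps differ at the two ends of a grid cell, or at the two links of a node. Timestamps are monotone in time and in the link. Taking every second event that occurs shows that $W$ is at least half their number. Apply (4), and in the case of crossings refine the grid and use Fatou's lemma.

For (b), put $H=n^{0.47}$. Let $Z$ count the pairs of consecutive counted crossings that are less than $H$ apart. On a grid of spacing $\delta$, use the events
$$U(t)<U(t+\delta)=U(t')<U(t'+\delta),\qquad t+\delta\le t'\le t+2H,$$
at link $k-d$. For fixed $t$ they are mutually exclusive, with total probability at most
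$$g(\delta)+g(2H)-g(2H+\delta)=2\delta\,(f(0)-f(2H))+o(\delta).$$
By (2), the sum over $t$ is in the limit $O(\ell H^2n^{-3/2})=o(M)$. Taking every third short gap gives $W\ge Z/3$ on a fine enough grid. Hence $Ee^{\theta Z}\le e^{o(M)}$ for every $\theta$.

All but at most $2Z$ of the counted crossings are at distance at least $H$ from the others. Let $Y$ count those isolated crossings whose forward path changes its label by more than $H/3$ up to link $k+d$. Given the clocks up to link $k-d$, these events depend on disjoint strips and so are independent. Each has probability $O(d/H^2)=o(1)$ by Kolmogorov's inequality. By (a), $Ee^{\theta Y}\le E(1+o(1))^{N^A}\le e^{o(M)}$.

The other isolated paths stay distinct, so $L^A\le2Z+Y$. The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Age in the Two-Way Line with Preemption

For $u,v>0$, let $s(u,v)$ be the largest zero of the strictly convex function
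$$h(s)=\frac{\Lambda(s)}{\sqrt u}+\frac{\Lambda(-s)}{\sqrt v},$$
and put
$$\gamma(u,v)=\frac{\Lambda(s(u,v))}{\sqrt u}=-\frac{\Lambda(-s(u,v))}{\sqrt v}.$$
By strict convexity, the ratio $\Lambda(s)/(-\Lambda(-s))$ increases from $1$ to $\infty$ on $s>0$. So $s(u,v)=0$ for $u\le v$, and otherwise $s(u,v)$ is the point where this ratio equals $\sqrt{u/v}$. Thus $\gamma$ is continuous, nondecreasing in $u$, nonincreasing in $v$, and at most $|\Lambda(-\infty)|/\sqrt v$.

**Theorem 1.** *For fixed $\lambda_A,\lambda_B>0$ and a positive Lipschitz profile $\mu$,*
$$\lim_{n\to\infty}\frac{\ln\Delta_n}{\sqrt n}=-\lim_{n\to\infty}\frac{\ln\rho_n}{\sqrt n}=\kappa[\mu]:=2\int_0^1\gamma\big(V(x),V(1)-V(x)\big)\frac{dx}{\mu(x)}.$$

The constant does not depend on the arrival rates or on the unit of time. For identical servers it is $2\int_{1/2}^1\gamma(x,1-x)\,dx$, which numerical quadrature puts at about $0.72$.

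An age of at most $t$ requires a delivery in the last $t$ time units, which has probability at most $\rho_nt$. Hence $\Delta_n\ge1/(2\rho_n)$. Also $\rho_n\le\mu_nP(X=n)$. With $\kappa=\kappa[\mu]$, it is therefore enough to prove
$$P(X=n)\le e^{-(\kappa-o(1))\sqrt n},\tag{5}$$
$$\Delta_n\le e^{(\kappa+o(1))\sqrt n}.\tag{6}$$
We will let $n\to\infty$, then a tolerance $\eta\to0$, and then the padding $\varepsilon\to0$. Constants $c,C$ do not depend on $n$ or $\eta$.

### A. One time window

Call a path *straight* if its label stays within $w$ of its initial value. Let $\mathcal G$ be the event that, on links $-n,\dots,2n$, all forward and backward paths started at times $|t|\le n^2$ are straight. Paths are monotone in their starting time, so it suffices to control integer starting times. Bernstein's inequality gives
$$P(\mathcal G^c)\le e^{-cn^{0.6}}.\tag{7}$$
This is negligible on the scale $e^{-C\sqrt n}$.

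The variables $N(k,I)$ and $L(k,I)$ are found by following paths from points with labels in $I$. We *truncate* such a variable by setting it to zero if one of these paths is not straight. It is unchanged on $\mathcal G$, and it now depends only on clocks with labels within $2w$ of $I$. By (7), Lemmas 3 and 4 still hold. From here on, $N$ and $L$ are truncated.

A front cannot overtake a forward path started at its own position. On $\mathcal G$ this gives
$$|\tau_{X(t')}-\tau_{X(t)}|\le t'-t+2w\qquad(t\le t').\tag{8}$$
Equivalently, neither label of the front falls more than $2w$ below an earlier value.

**Lemma 5.** *Suppose a front moves from $(k,t)$ to $(k',t+\ell)$, points with $A$-labels $a$ and $a'$. Suppose $A$ loses $K^A$ duels on the way, and that link $k-d$ is downstream of the $A$ source. On $\mathcal G$:*

*(i) each losing $A$ update crossed link $k-d$ with label in $[a-4w,a'+4w]$;*

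*(ii) if $k+d<n$ and $I\subset[a+4w,a'-4w]$, then $K^A\ge N^A(k,I)-L^A(k,I)$.*

*The mirror statements hold for $B$.*

*Proof.* By (8), the front stays within $O(\ell)<d$ links of $k$, and its label stays in $[a-2w,a'+2w]$. The label at a duel is within $w+O(1)$ of the loser's label at link $k-d$. This gives (i).

For (ii), take a counted crossing. Its forward path has not crossed link $k$ by time $t$, but has crossed link $k'$ by time $t+\ell$. So it gets past the front at some moment. It cannot do so by its own step, which would push the front along. Hence the front steps left over the node that the path occupies, and $A$ loses a duel. Paths that are distinct at link $k+d$ give distinct duels. ∎

In both halves of the proof we fix deterministic points $(k_j,t_j)$, where $t_j=j\ell$. Write $x_j=k_j/n$, and let $a_j,b_j$ be the labels of these points. Put
$$I_j^A=[a_j+5w,\,a_{j+1}-5w],\qquad I_j^B=[b_j+5w,\,b_{j+1}-5w],$$
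with reversed intervals taken to be empty. Abbreviate $N_j^A=N^A(k_j,I_j^A)$, and likewise $N_j^B,L_j^A,L_j^B$.

Let $\mathcal U_j$ consist of the points on links $\le k_j-d$ with $A$-label within $2w$ of $I_j^A$, and those on links $\ge k_j+d$ with $B$-label within $2w$ of $I_j^B$. Put $\mathcal U=\bigcup_j\mathcal U_j$.

If the points $(k_j,t_j)$ satisfy (8), the intervals of each stream are at least $8w$ apart. Then all the counts $N_j^A,N_j^B$ are independent and are determined by the clocks in $\mathcal U$. The losses are also independent of one another.

### B. Proof of (5)

Pad the $B$ stream by a small $\varepsilon$. By Lemma 1 this only raises the front. Now $u(x)=V(x)$ and $v(x)=V(1)-V(x)+\varepsilon$. Define $x_*$ by $V(x_*)=V(1)/2+\varepsilon$, so that $u>v$ on $[x_*,1]$. On this interval set
$$s(x)=(1-\varepsilon)\,s(u,v),\qquad\Gamma(x)=\frac{\Lambda(s(x))}{\sqrt u}-\frac{\Lambda(-s(x))}{\sqrt v}\ge0.$$
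By strict convexity and compactness, $h(s(x))\le-c_0<0$. By Fatou's lemma, $\kappa_\varepsilon=\int_{x_*}^1\Gamma/\mu$ satisfies $\liminf_{\varepsilon\to0}\kappa_\varepsilon\ge\kappa$.

Let $J=\lceil\kappa n^{0.1}/c_0\rceil$, and suppose the front is at $n$ at time $t_J$. Let $j_0\ge0$ be the least index such that its positions $k_j$ at times $t_j$ are at least $x_*n$ for all $j\ge j_0$. On $\mathcal G$, the sequence $k_{j_0},\dots,k_J$ satisfies (8), and either $j_0=0$ or $x_{j_0}=x_*+o(1)$.

There are only $e^{o(\sqrt n)}$ such sequences. Fix one, and let $\mathcal E$ be the event that the front started from $(k_{j_0},t_{j_0})$ follows it. Let $K_j^A$ and $K_j^B$ count the duels lost by $A$ and by $B$ in $[t_j,t_{j+1}]$.

*Errors.* Let $R$ count the $A$ crossings of link $\lfloor x_*n/2\rfloor$ with label within $6w$ of some $a_j$. An update loses at most once. So on $\mathcal E\cap\mathcal G$, Lemma 5 gives
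$$\sum_j(K_j^A-N_j^A)^+\le R,\qquad N_j^B-K_j^B\le L_j^B.\tag{9}$$
By (2), $ER=O(Jw/\sqrt n)=o(\sqrt n)$. Lemma 4 and independence give $E\exp(\theta(R+\sum_jL_j^B))\le e^{o(\sqrt n)}$ for every $\theta$. Also, the number of steps of the front is dominated by a Poisson variable of mean $O(n)$.

Let $\mathcal G'$ be the event that $\mathcal G$ holds, that $R+\sum_jL_j^B\le\eta\sqrt n$, and that there are at most $n^{1.1}$ duels. Then $P(\mathcal G'^c)\le e^{-C\sqrt n}$ for every $C$ and all large $n$, uniformly in the sequence.

*Exponential bound.* Put $s_j=s(x_j)$ and
$$Y=\prod_jz(s_j)^{N_j^A}z(-s_j)^{N_j^B}.$$
Let $W$ be a product over the first $n^{1.1}$ duels outside $\mathcal U$. A duel in window $j$ contributes $1/z(s_j)$ if $A$ loses and $1/z(-s_j)$ if $B$ loses. Since
$$\frac1{z(s)}+\frac1{z(-s)}=2,$$
fairness gives each factor conditional mean $1+O(1/n)$. Conditioning on the clocks in $\mathcal U$, we get $E[WY]\le e^{o(\sqrt n)}EY$.

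On $\mathcal E\cap\mathcal G$ the front never visits $\mathcal U_j$. During window $j$ it is too close to $k_j$, and at other times (8) keeps its labels away. So on $\mathcal E\cap\mathcal G'$ every duel contributes to $W$. Since $z(s_j)>1>z(-s_j)$, (9) gives $WY\ge e^{-C\eta\sqrt n}$ on this event. Therefore
$$P(\mathcal E\cap\mathcal G')\le e^{(C\eta+o(1))\sqrt n}\,EY.$$

Let $\delta_j=\tau_{k_{j+1}}-\tau_{k_j}$. Then $|I_j^A|=\ell-\delta_j+O(w)$ and $|I_j^B|=\ell+\delta_j+O(w)$. By independence and Lemma 3,
$$\begin{aligned}\ln EY&=\sum_j\Big[Mh(s_j)-\frac{\delta_j\Gamma(x_j)}{\sqrt n}\Big]+o(\sqrt n)\\&\le-c_0(J-j_0)M-\sqrt n\int_{x_{j_0}}^1\frac{\Gamma}{\mu}+o(\sqrt n).\end{aligned}$$
The Riemann sum converges uniformly, because $(x_j)$ has mesh $o(1)$ and total variation $O(1)$.

If $j_0=0$, the first term is at most $-\kappa\sqrt n$. Otherwise the second is $-(\kappa_\varepsilon+o(1))\sqrt n$. Summing over the sequences and letting $\eta,\varepsilon\to0$ proves (5).

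### C. Pushing the front through the line

Now pad the $A$ stream instead. On $[0,1-\varepsilon]$ we have $u=V(x)+\varepsilon$ and $v=V(1)-V(x)$. Set $s(x)=\max\{s(u,v),\varepsilon\}$. Then $s>0$ and $h(s)\ge0=h(0)$, so $h'(s)>0$. Hence there is a continuous *speed* $q(x)\in(0,1)$ with
$$\frac{(1-q)\Lambda'(s)}{\sqrt u}=\frac{(1+q)\Lambda'(-s)}{\sqrt v}=:\nu.$$
Put $p=e^s/(1+e^s)$, $\alpha=\nu/p$ and $\beta=\nu/(1-p)$. Let
$$\kappa^\varepsilon=2\int_0^{1-\varepsilon}\frac{\Lambda(s(x))}{\sqrt{u(x)}}\,\frac{dx}{\mu(x)}.$$
Since $\Lambda(s)/\sqrt u\le\gamma(u,v)+\Lambda(\varepsilon)/\sqrt\varepsilon$, dominated convergence gives $\limsup_{\varepsilon\to0}\kappa^\varepsilon\le\kappa$.

**Lemma 6.** *A front started at $0$ reaches $k^*=\lceil(1-\varepsilon)n\rceil$ within time $O(n)$ with probability at least $e^{-(\kappa^\varepsilon+o(1))\sqrt n}$.*

*Proof.* By Lemma 1 it suffices to treat the padded front. Let $k_0=0$, and let $k_{j+1}$ be the least $k$ with $\tau_k\ge\tau_{k_j}+q(x_j)\ell$. Stop at the first $J$ with $k_J\ge k^*$. Then $J=O(n^{0.1})$, and both $a_j$ and $b_j$ increase by at least $c\ell$ per step. In window $j$, all functions of $x$ are evaluated at $x_j$.

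In each window, start a new front from $(k_j,t_j)$. If each of these ends at or beyond $k_{j+1}$, then by Lemma 1(b) the original front reaches $k^*$.

List the outcomes of the duels of front $j$ until the window ends or $|\tau_X-\tau_{k_j}|$ exceeds $2\ell$. Continue the list with independent fair coins. Let $R_j$ be the truncated count of $B$ crossings of link $k_j+d$ with label within $5w$ of $b_j$ or $b_{j+1}$. Define three events.

- $\mathcal E_j$: $\ |N_j^A-\alpha M|\le\eta M$ and $|N_j^B-\beta M|\le\eta M$.
- $\mathcal C_j$: the list begins, in any order, with $\lfloor(\alpha-3\eta)M\rfloor$ losses and $\lceil(\beta+3\eta)M\rceil$ wins for $A$.
- $\mathcal F_j$: $\ L_j^A>\eta M$ or $R_j>\eta M$.

*These events move the front.* Suppose that $\mathcal G\cap\mathcal E_j\cap\mathcal F_j^c$ holds and front $j$ ends short of $k_{j+1}$. Its final labels satisfy $a'>a_{j+1}$ and $b'<b_{j+1}$. Lemma 5 gives
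$$K^A\ge N_j^A-L_j^A\ge(\alpha-2\eta)M,\qquad K^B\le N_j^B+R_j\le(\beta+2\eta)M.$$
This is impossible on $\mathcal C_j$. So it suffices to bound from below the probability that all $\mathcal E_j\cap\mathcal C_j$ occur and no $\mathcal F_j$ does.

*Cost of one window.* Tilt the law of $N_j^A$ by the weight $z(s)^{N_j^A}$. We have $(\ln z)'(s)=p$. Lemma 3 at parameters near $s$ and Chernoff's bound show that, under the tilted law, $N_j^A/M$ concentrates at $(1-q)\Lambda'(s)/(p\sqrt u)=\alpha$. In the same way, the weight $z(-s)^{N_j^B}$ concentrates $N_j^B/M$ at $\beta$. Undoing the tilts gives, for large $n$,
$$P(\mathcal E_j)\ge z(s)^{-\alpha M}z(-s)^{-\beta M}\exp\Big(M\Big[\frac{(1-q)\Lambda(s)}{\sqrt u}+\frac{(1+q)\Lambda(-s)}{\sqrt v}-C\eta\Big]\Big).$$

Next, $\beta/(\alpha+\beta)=p$, $z(s)=1/(2(1-p))$ and $z(-s)=1/(2p)$. By Stirling's formula, the fair-coin probability of $\mathcal C_j$ is at least $z(s)^{\alpha M}z(-s)^{\beta M}e^{-C\eta M}$. Let $\pi_j$ be the product of this fair-coin probability and $P(\mathcal E_j)$. Since $h(s)\ge0$,
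$$\pi_j\ge\exp\Big(-M\Big[\frac{2q\Lambda(s)}{\sqrt u}+C\eta\Big]\Big),\qquad\prod_j\pi_j\ge e^{-(\kappa^\varepsilon+C\eta+o(1))\sqrt n}.\tag{10}$$

*Joining the windows.* The three events of window $j$ are determined by its extra coins and by paths from points with labels within $4\ell$ of $a_j$ or $b_j$, according to the stream. There is a constant $r$ such that these label ranges are more than $\ell$ apart for windows $i,j$ with $|i-j|>r$.

The listed duels of front $j$ lie outside every $\mathcal U_i$. For $|i-j|>r$ the labels differ, and for $|i-j|\le r$ the duels are within $O(\ell)<d$ links of $k_i$. The events $\mathcal C_j$ involve $O(\sqrt n)$ outcomes in all, each with bias $O(1/n)$. Fairness therefore gives, uniformly over sets $\mathcal S$ of windows,
$$P\Big(\bigcap_{i\in\mathcal S}\mathcal E_i\cap\mathcal C_i\Big)=(1+o(1))\prod_{i\in\mathcal S}\pi_i.\tag{11}$$

Truncating the indicators of the $\mathcal C_i$ changes nothing on $\mathcal G$. After this truncation, $\mathcal F_j$ is independent of the family of events $\mathcal E_i,\mathcal C_i$ with $|i-j|>r$. Since $\pi_i\ge e^{-CM}$, (11) gives
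$$P\Big(\mathcal F_j\cap\bigcap_i\mathcal E_i\cap\mathcal C_i\Big)\le2P(\mathcal F_j)\,e^{(2r+1)CM}\prod_i\pi_i+2P(\mathcal G^c).$$
We have $ER_j=O(w/\sqrt n)=o(M)$. By Lemma 4, $P(\mathcal F_j)\le e^{-\theta M}$ for every $\theta$ and all large $n$. So the sum of these bounds over $j$ is $o(\prod_i\pi_i)$. Now (7), (10) and (11) prove the lemma as $\eta\to0$. ∎

### D. The last servers and the proof of (6)

We return to unpadded streams. In this subsection the constants $C$ do not depend on $\varepsilon$. Take $\varepsilon$ so small that $\kappa^\varepsilon<\kappa+1$.

*Few opponents remain.* Let $Z(t)$ count the free $B$ updates at nodes $k^*+1,\dots,n$. The probability that a node is occupied is its departure rate divided by its service rate, so (2) gives $EZ(t)\le C\sqrt{\varepsilon n}$. Lemma 4(a) with $y=\varepsilon^{-1/2}$ yields
$$P\big(Z(t)>\chi\sqrt n\big)\le e^{-(\kappa+2)\sqrt n},\qquad\chi=\frac{2(C+\kappa+2)}{\ln(1+\varepsilon^{-1/2})}.$$
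Note that $\chi\to0$ as $\varepsilon\to0$. In one time unit, $Z$ grows by at most a Poisson$(\lambda_B)$ variable. By a union bound over integer times, Lemma 6 remains true if we also require $Z(T^*)\le2\chi\sqrt n$ at the hitting time $T^*$ of $k^*$.

*One path finishes.* Condition on the past at such a time $T^*$. An $A$ update has just entered node $k^*$. Its forward path spends independent exponential times $S_i$ at the nodes $i=k^*,\dots,n$. A delivery occurs if, for each $i$, no $B$ update crosses link $i$ while the path is at node $i$.

Consider a modified $B$ stream in which $\Pi_i^B$ is switched off when the path reaches node $i$. Let $O_i$ be the time for which the path is at node $i<n$ while node $i+1$ is occupied in this stream. Given the path and the modified stream, the suppressed rings are still Poisson. So the conditional probability of the above success is $e^{-\xi}$, where
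$$\xi=\lambda_BS_n+\sum_{i=k^*}^{n-1}\mu_{i+1}O_i.$$

By memorylessness, $\mu_iEO_i$ is the probability that a $B$ update is trapped at node $i+1$ when the path leaves node $i$. Trapped updates are distinct, and at most $Z(T^*)$ of them were generated before $T^*$.

A later update is trapped at node $i+1$ only if it was there when the path reached node $i$, or crossed link $i+1$ during $S_i$. These two events are the same as in a free stream started empty at $T^*$. That stream is independent of the path and is dominated by a stationary stream. By (2), the probability is at most $C/\sqrt{n-i}$. Hence
$$E\xi\le C\big(1+\chi\sqrt n+\sqrt{\varepsilon n}\big).$$
With probability at least $\frac12$, both $\xi$ and $\sum_iS_i$ are at most four times their means.

Combining these estimates, a front started from $0$ at time $0$ makes a delivery by a time $T_0=O(n)$ with probability at least
$$P_n=\exp\big(-(\kappa^\varepsilon+C\chi+C\sqrt\varepsilon+o(1))\sqrt n\big).$$

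*From deliveries to age.* Take $T_0\ge\tau_n+w$. Require also that all backward paths of both streams from links $0,\dots,n$ at time $0$ end no earlier than $-T_0$. By (7), the combined event has probability at least $P_n/2$. It depends only on the clocks in $[-T_0,T_0]$.

On this event, Lemma 1(b) shows that the stationary network also makes a delivery, and its timestamp is at least $-T_0$. Translates of the event by multiples of $2T_0$ are independent. Thus $\Delta_n\le4T_0/P_n$. Letting $\varepsilon\to0$ proves (6), and with it Theorem 1. ∎

## V. The Two-Way Line: Fake Updates

Suppose now that the fake updates of [2] are actually transmitted. A node keeps its update after sending it, and continues to send copies in the same direction until it is preempted. This has no effect on the age in a one-way line. In the two-way line it stops the streams from thinning out.

**Theorem 2.** *With fake updates, identical service rates $\mu$, and fixed $\lambda_A,\lambda_B>0$, the average age at either terminal is $n^2/(3\mu)+O(n)$.*

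*Proof.* Rescale time so that $\mu=1$. In steady state every node is occupied, nodes $1,\dots,X$ by $A$ and the others by $B$. The front is a birth-death chain with unit rates, except for rate $\lambda_A$ out of $0$ and rate $\lambda_B$ out of $n$. Its stationary law is uniform on $1,\dots,n-1$, with mass $O(1/n)$ at each end. Deliveries to $B$, including duplicates, occur at rate $1$ while $X=n$.

The age at time $0$ is $W+Y$, where $W$ is the time since the last delivery and $Y$ is the age just after that delivery. By stationarity, $W$ has the same law as the time until the next delivery.

The mean passage time from $j$ to $j+1$ is $j+1/\lambda_A$, so from $k$ to $n$ it is $(n^2-k^2)/2+O(n)$. From $n$, a delivery follows after a geometric number of excursions, each of mean length $O(n)$. Averaging over $k$ gives $EW=n^2/3+O(n)$.

A node $i\le X$ was last written from the left, and position $i-1$ has belonged to $A$ ever since. So that write was the last ring of $\Pi_{i-1}^A$. By induction, an update delivered at time $t$ has the free timestamp $U(n,t)$. A union bound over integer times and Chernoff's bound give, for $t\ge3n$,
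$$P(Y>t)\le P(W>t^3)+P\Big(\sup_{-t^3\le t'\le0}\big(t'-U(n,t')\big)>t\Big)\le\frac{EW}{t^3}+Ct^3e^{-ct}.$$
Hence $EY=O(n)$. ∎

## VI. Ordering the Servers

The question that motivated [2] was whether it is better to drop updates early or late. With two-way traffic, the exponent favors dropping them late.

**Corollary 1.** *Among positive Lipschitz profiles with the same distribution of values, $\kappa[\mu]$ is minimized by the nonincreasing profile and maximized by the nondecreasing one. These two values differ unless $\mu$ is constant.*

*Proof.* Monotone rearrangements of a Lipschitz function are Lipschitz. Put $V_1=V(1)$ and $m(y)=\mu(V^{-1}(y))$. The substitution $y=V(x)$ gives
$$\kappa[\mu]=2\int_0^{V_1}\gamma(y,V_1-y)\,m(y)\,dy.$$
Both $V_1$ and the distribution of $m$ depend only on the distribution of $\mu$. The weight $\gamma(y,V_1-y)$ is nondecreasing, so the first claim is the Hardy–Littlewood rearrangement inequality.

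Now let $m$ be nondecreasing. The weight vanishes for $y\le V_1/2$, so the maximum exceeds the minimum by
$$2\int_{V_1/2}^{V_1}\gamma(y,V_1-y)\,\big[m(y)-m(V_1-y)\big]\,dy.$$
The integrand is nonnegative, and it is positive near $V_1$ unless $m$ is constant. ∎

By symmetry, the monotone order that gives the smallest exponent at one terminal gives the largest at the other.

## VII. Conclusions

When opposite streams share a line of preemptive memoryless servers with a Lipschitz rate profile, the average age grows like $\exp((\kappa+o(1))\sqrt n)$. Two features that are immaterial in the one-way line, the server order and fake updates, then have a large effect. Keeping a separate preemptive slot for each direction, with each slot served at half the rate, restores the linear growth of (1).

Theorem 1 determines only the leading term of $\ln\Delta_n$, and says little about short lines. Its proof also needs neighboring servers to have nearly equal rates, so that duels are nearly fair. The lower-order terms and rapidly varying rate sequences remain open.
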